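\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\MA}{\operatorname{MA}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\title{A Bandwidth-Uniform Law for Posterior Variances and Determinants in Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the logarithmic size of the posterior variance of a Gaussian process with Gaussian covariance, in every dimension and uniformly in the bandwidth. It is given by a deterministic indicator that solves an obstacle problem for the complex Monge--Amp\`ere operator. For $n$ independent observation points with typical spacing $h$, we prove a non-asymptotic error bound whose relative size tends to zero for all bandwidths $\rho\gg h\sqrt{\log n}$. The same indicator gives the log-determinant of the covariance matrix with a logarithmic error per observation. The theory allows observation noise, and it extends to quasi-uniform designs after a nearly exponentially small random perturbation. It shows that the variance changes from a local to a global function of the design at $\rho\asymp\sqrt h$, far above the data spacing. We give applications to the boundary effect, posterior covariance matrices, numerical rank and local approximations.
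\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\Omega=[0,1]^d$, and suppose that an unknown function is observed at $S=\{s_1,\dots,s_n\}\subseteq\Omega$ with noise level $\tau\in[0,1]$. Consider a Gaussian process (GP) prior with the Gaussian covariance
\[
\kappa(x,y)=\exp\Big(-\frac{|x-y|^2}{2\rho^2}\Big)
\]
of bandwidth $\rho$. With $K_{XY}=[\kappa(x,y)]_{x\in X,y\in Y}$ and $K_\tau=K_{SS}+\tau^2I$, the posterior covariance and variance are
\[
R(x,y)=\kappa(x,y)-K_{xS}K_\tau^{-1}K_{Sy},\qquad \Var(x)=R(x,x).
\]
For $\tau=0$, $R$ is also the error of the Nystr\"om approximation with landmarks $S$, and $\sqrt{\Var}$ is the power function of Gaussian interpolation. The quantity $\log\det K_\tau$ appears in the likelihood from which $\rho$ is learned.

Since $\rho$ changes during training, one needs to know how these objects depend on $S$ and $\rho$ together. Cai, Chow and Xi \cite{CCX} asked for a geometric description that avoids the inversion of $K_{SS}$, in the spirit of a posteriori error indicators. They proved one-sided estimates for small and for large $\rho$, proposed an indicator for each case, and observed a boundary effect and the failure of nearest neighbor approximations. The accuracy of their indicators was assessed by experiments, and the passage between the two cases was not quantified.

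The other results that we know of are one-dimensional, or give upper bounds, or keep one of $n$ and $\rho$ fixed. Fill distance estimates \cite{Wendland,RZ} bound the variance from above, with constants in the exponent that are not sharp. For $d=1$, Platte and Driscoll \cite{PD} applied logarithmic potential theory to equispaced centers, Yarotsky \cite{Yarotsky} found exact error formulas, and Karvonen and Suzuki \cite{KS} determined the minimal error up to a subexponential factor. For $d\ge2$, Karvonen and Oates \cite{KO} proved a factorial upper bound for designs that contain a tensor grid, and they conjectured that some such bound holds for almost any design. The limit $\rho\to\infty$ with $n$ fixed is treated in \cite{BU}. Recent work on the likelihood includes \cite{PK,QBL}.

We construct one indicator for all bandwidths and prove that it is asymptotically exact on the logarithmic scale. Let $p$ be the density of the observations, and let $\tau=0$ for the moment. The indicator $U$ is the smallest nonnegative function on $\C^d$ such that $|z|^2/\rho^2-U$ is plurisubharmonic with Monge--Amp\`ere measure at least $np\,dx$. Our main result, Theorem \ref{thm:main}, states that
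\[
\log\Var(x)\approx-U(x),\qquad \log\det K_{SS}\approx\cE(U)-\sum_{i=1}^nU(s_i),
\]
where $\cE$ is an explicit energy. The error bounds are two-sided and non-asymptotic, and their constants do not depend on $n$, $\rho$ or $\tau$.

The link between determinants and Monge--Amp\`ere energy comes from complex geometry. There it describes extremal and determinantal point configurations \cite{BB,BermanLDP}, and it underlies the variational method of \cite{BBGZ}. We use an inequality of Berman \cite{Berman} and adapt a convexity argument of Donaldson \cite{Donaldson}. To treat a prescribed design, we assign to each observation an artificial noise variance equal to its own leave-one-out prediction variance. This changes the determinant by a factor of at most $2^n$ and barely changes the posterior. We show that the resulting posterior nearly solves the variational problem for $U$.

Section \ref{sec:prelim} collects preliminary facts. Section \ref{sec:theory} constructs the indicator, proves the main theorem and evaluates the indicator for small and large bandwidths. Section \ref{sec:app} contains applications, and Section \ref{sec:conc} concludes.

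\paragraph{Notation.}
We fix $d$ and a density bound $M\ge1$. Positive constants $c,C$ depend only on $d$ and $M$ unless stated otherwise. We assume $n\ge3$ and write
\[
h=n^{-1/d},\qquad k=\rho^{-2},\qquad \Lambda=\log\big(n(1+\rho)\big),\qquad B=h^{-1}\log(1+\rho^2/h).
\]
We put $T=\log\tau^{-2}\in[0,\infty]$ and $[a]=\min(a,T)$. The closed unit polydisc of $\C^d$ is $\D$, the cube $[-\frac12,\frac12]^d$ is $Q$, and the volume of the unit ball of $\R^d$ is $\alpha_d$. Lebesgue measure is $dx$ on $\R^d$ and $d\lambda$ on $\C^d$. For a bounded function $q\ge0$ on $\Omega$, we regard $\nu_q=nq\,dx$ as a measure on $\C^d$. We abbreviate plurisubharmonic to psh, and $a\ll b$ means $a/b\to0$.

\section{Preliminary Observations}\label{sec:prelim}

\subsection{The posterior in complex variables}

Consider the Fock space of entire functions with norm
\[
\|F\|^2=(k/\pi)^d\int|F|^2e^{-k|z|^2}d\lambda .
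\]
Let $e_z$ be the unit vector for which $\langle F,e_z\rangle=F(z)e^{-k|z|^2/2}$. Then $\langle e_x,e_y\rangle=\kappa(x,y)$ for real $x,y$. Given a positive diagonal matrix $\Sigma$, put $X_\Sigma=\sum_i\Sigma_{ii}^{-1}e_{s_i}\otimes e_{s_i}$. The Sylvester and Woodbury identities give
\begin{align}
\det(1+X_\Sigma)&=\det(K_{SS}+\Sigma)/\det\Sigma,\label{eq:syl}\\
\langle(1+X_\Sigma)^{-1}e_x,e_x\rangle&=\min_{c\in\R^n}\Big\|e_x-\sum_ic_ie_{s_i}\Big\|^2+\sum_i\Sigma_{ii}c_i^2\qquad(x\in\R^d).\label{eq:wood}
\end{align}
With $\Sigma=\tau^2I$, the minimum equals $\Var(x)$, also when $\tau=0$.

Our first observation is that a single point has little influence on the logarithm of the variance. Let $\Var_i$ be the posterior variance with $s_i$ deleted.

\begin{lemma}\label{lem:delete}
For $x\in\Omega\setminus S$, we have $\Var_i(x)\le C(1+n\rho)^2|x-s_i|^{-2}\Var(x)$.
\end{lemma}

\begin{proof}
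After a rigid motion, $x=0$, $s_i=(t,0,\dots,0)$ with $t=|x-s_i|$, and $|s_j|\le\sqrt d$ for all $j$. By duality,
\begin{equation}\label{eq:dual}
\Var(x)=\sup_F\frac{|\langle F,e_x\rangle|^2}{\|F\|^2+\tau^{-2}\sum_j|\langle F,e_{s_j}\rangle|^2}.
\end{equation}
For $\tau=0$, the sum is omitted and $F$ must vanish on $S$. An extremal $F$ for $\Var_i(x)$ lies in the span $E$ of the $n$ exponentials $e^{kz\cdot s}$ with $s\in\{0\}\cup S\setminus\{s_i\}$.

The adjoint of $\partial_1$ is multiplication by $kz_1$, so
\begin{equation}\label{eq:ccr}
\|kz_1g\|^2=k\|g\|^2+\|\partial_1g\|^2\qquad(g\in E).
\end{equation}
Orthonormalize the exponentials to obtain $g_1,\dots,g_n$. The matrix $a_{jl}=\langle\partial_1g_l,g_j\rangle$ is upper triangular, and $|a_{jj}|\le k\sqrt d$. Bessel's inequality and \eqref{eq:ccr} give $\sum_l|a_{jl}|^2\le k+\sum_l|a_{lj}|^2$. Summing over $j\le j_0$ gives $\sum_{j\le j_0<l}|a_{jl}|^2\le kj_0$. Hence $\sum_{j<l}|a_{jl}|^2\le kn^2$, and $\partial_1$ has norm at most $k\sqrt d+n\sqrt k$ on $E$. By \eqref{eq:ccr},
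\[
\|(z_1-t)F\|\le C(1+n\rho)\|F\|.
\]
The factor $z_1-t$ vanishes at $s_i$, is bounded by $2\sqrt d$ on $S$, and has modulus $t$ at $x$. Using $(z_1-t)F$ in \eqref{eq:dual} proves the lemma.
\end{proof}

\subsection{Facts from pluripotential theory}

Call a locally bounded function $w$ \emph{admissible} if $k|z|^2-w$ is psh. Let $\cW$ be the set of nonnegative admissible functions on $\C^d$, and let $\cW_c$ consist of those with compact support. With $dd^c=\frac{i}{2\pi}\partial\bar\partial$ and $\omega_w=dd^c(k|z|^2-w)$, define
\[
\MA(w)=\frac{\omega_w^d}{d!},\qquad
\cE(w)=\frac1{(d+1)!}\sum_{j=0}^d\int w\,\omega_w^j\wedge\omega_0^{d-j}.
\]
For smooth $w$, we have $\MA(w)=\pi^{-d}\det(k\delta_{jl}-\partial_j\bar\partial_lw)\,d\lambda$. We use $\cE$ for $w\in\cW_c$ and for Schwartz functions.

We rely on the following facts. The first three are standard \cite{BT82,GZ}.
\begin{itemize}
\item[(F1)] $\MA$ is weakly continuous along locally uniformly bounded monotone sequences. If $\MA(v)\ge\nu$ and $\MA(w)\ge\nu$, then $\min(v,w)$ is admissible and $\MA(\min(v,w))\ge\nu$.
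\item[(F2)] (Comparison principle.) Let $v,w$ be bounded and admissible in a bounded open set, with $\liminf(v-w)\ge0$ at its boundary. Then $\int_{\{w>v\}}\MA(v)\le\int_{\{w>v\}}\MA(w)$. If also $\MA(v)\ge\MA(w)$, then $v\ge w$.
\item[(F3)] For $v,w\in\cW_c$, we have $\cE(w)\ge\cE(v)+\int(w-v)\MA(v)$.
\item[(F4)] (A consequence of the mixed Monge--Amp\`ere inequality \cite{Dinew}.) If $\MA(w_j)\ge\nu_{q_j}$ for $j=0,1$ and $t\in[0,1]$, then $\MA((1-t)w_0+tw_1)\ge\nu_q$, where $q^{1/d}=(1-t)q_0^{1/d}+tq_1^{1/d}$.
\item[(F5)] (Subsolution theorem \cite{Kolodziej}.) Suppose that $0\le\nu\le\MA(v)$ in a ball, where $v$ is admissible and continuous up to the boundary. Then $\MA(w)=\nu$ has a bounded admissible solution with any prescribed continuous boundary values.
\end{itemize}
We also need an elementary estimate for psh functions on real cubes.

\begin{lemma}\label{lem:cube}
Let $\phi\le0$ be psh in the interior of $4\D$, and let $0<r\le1$. Then
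\[
\int_Q|\phi|\,dx\le C\inf_\D|\phi|,\qquad
\int_Q\Big(\sup_{x+r\D}\phi-\phi(x)\Big)dx\le Cr\log\frac2r\int_Q|\phi|\,dx.
\]
\end{lemma}

\begin{proof}
Let $d=1$ and $b=\inf_\D|\phi|$. By the Green representation and Harnack's inequality,
\[
\phi(z)=\int_{|\zeta|<3}\log|z-\zeta|\,d\sigma(\zeta)+H(z),
\]
where $\sigma\ge0$ has mass at most $Cb$ and $|H|+|\nabla H|\le Cb$ for $|z|\le2$. This gives the first estimate. The second follows from $\int_Q\log(1+r/|x-\zeta|)\,dx\le Cr\log(2/r)$ and $b\le\int_Q|\phi|$.

For general $d$, the first estimate follows by treating one coordinate at a time. For the second, let $\phi_j$ be the supremum of $\phi$ over displacements of modulus at most $r$ in each of the first $j$ coordinates, with $\phi_0=\phi$. Then $\phi_{j-1}$ is subharmonic in $z_j$, and $|\phi_{j-1}|\le|\phi|$. Apply the case $d=1$ in the variable $z_j$ to bound $\int_Q(\phi_j-\phi_{j-1})$, and sum over $j$.
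\end{proof}

\section{Theoretical Analysis and the Posterior Variance Indicator}\label{sec:theory}

\subsection{The Indicator and the Main Theorem}

For bounded $q\ge0$ on $\Omega$, define
\[
J_q(w)=\int w\,d\nu_q-\cE(w),\qquad G(q)=\sup_{w\in\cW_c}J_q(w).
\]

\begin{proposition}\label{prop:U}
Let $0\le q\le2^dM$. There is a smallest function $U_q\in\cW$ with $\MA(U_q)\ge\nu_q$. It belongs to $\cW_c$, maximizes $J_q$, and satisfies $\MA(U_q)=\nu_q$ on $\{U_q>0\}$. Moreover, there is $B_*\le CB$ such that $U_q\le B_*$ and, for $q\le M$ and $t\in[0,1]$,
\begin{equation}\label{eq:cont}
(q')^{1/d}\le q^{1/d}+tM^{1/d}\quad\Longrightarrow\quad U_{q'}\le U_q+tB_*.
\end{equation}
\end{proposition}

\begin{proof}
\emph{A barrier.} We first find a continuous $w_*\in\cW_c$ with $w_*\le CB$ and $\MA(w_*)\ge2^dMn\,dx|_\Omega$. For $b>0$, put
\begin{equation}\label{eq:tube}
W_b(z)=2k\,(b-|\operatorname{Im}z|)_+^2 .
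\end{equation}
Up to a pluriharmonic term, $k|z|^2-W_b$ is a convex function of $y=\operatorname{Im}z$, equal to $4kb|y|-2kb^2$ for $|y|\le b$. Its subdifferential at $y=0$ is the ball of radius $4kb$. Therefore
\begin{equation}\label{eq:tubeMA}
\MA(W_b)=\alpha_d(kb/\pi)^d\,dx\quad\text{on }\{|\operatorname{Im}z|<b\}.
\end{equation}
Let $w_1=W_b$, with $b$ chosen to make this density $2^dMn$. Then $w_1\le C\rho^2/h^2$.

Next let $V(z)=2\max_j\log|\zeta_j+\sqrt{\zeta_j^2-1}|$, where $\zeta_j=2z_j-1$. This is twice the extremal function of $\Omega$. It is continuous and psh, vanishes on $\Omega$, and differs from $\log(1+|z|^2)$ by a bounded function. By \cite{Blocki},
\begin{equation}\label{eq:cheb}
(dd^cV)^d=p_{\rm Ch}\,dx|_\Omega,\qquad p_{\rm Ch}(x)=\prod_{j=1}^d\frac1{\pi\sqrt{x_j(1-x_j)}}\ge(2/\pi)^d.
\end{equation}
Put $w_2=k|z|^2-\beta V+\sup(\beta V-k|z|^2)$ with $\beta=C_1/h$. For large $C_1$, we have $\MA(w_2)\ge2^dMn\,dx|_\Omega$. On $\Omega$, we have $w_2\le kd+C\beta+\beta\log(1+\beta/k)$.

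Finally, put $\gamma=C_2(k+\beta)$ and $\sigma=k(1+|z|^2)/\gamma$. Let $w_3=\gamma(\sigma-1-\log\sigma)$ where $\sigma\le1$, and $w_3=0$ elsewhere. This function is $C^1$, and $k|z|^2-w_3$ equals $\gamma\log(1+|z|^2)$ plus a constant where $\sigma\le1$. Hence $w_3\in\cW_c$. For large $C_2$, we have $w_3>w_2$ near $\Omega$. By (F1), $w_*=\min(w_1,w_2,w_3)$ satisfies the required lower bound on $\MA$. Set $B_*=\sup w_1$ if $\rho^2<h$ and $B_*=\sup w_3$ otherwise. In both cases $w_*\le B_*\le CB$.

\emph{The obstacle problem.} The family $\{w\in\cW:\MA(w)\ge\nu_q\}$ contains $w_*$ and is closed under minima. By Choquet's lemma and (F1), the lower semicontinuous regularization of its infimum belongs to it. This is $U_q$, and $U_q\le w_*$.

Write $\psi=k|z|^2-U_q$. Each point of the open set $\{U_q>0\}$ lies in a ball $O$ with $\sup_{\bar O}\psi<\inf_Ok|z|^2$. Choose continuous $f_j\downarrow\psi$ on $\partial O$ with $f_j\le\inf_Ok|z|^2$. By (F5), there are psh functions $\phi_j$ in $O$ with boundary values $f_j$ and $(dd^c\phi_j)^d=d!\,\nu_q$. By (F2), they decrease to a solution $\phi\ge\psi$. Replacing $\psi$ by $\phi$ in $O$ gives a psh function below $k|z|^2$. Since $\nu_q(\partial O)=0$, it defines a member of our family. Minimality forces $\phi=\psi$, so $\MA(U_q)=\nu_q$ in $O$.

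Thus $\MA(U_q)-\nu_q$ is a positive measure carried by $\{U_q=0\}$. For $w\in\cW_c$, (F3) gives
\[
J_q(U_q)-J_q(w)\ge\int(w-U_q)\,\big(\MA(U_q)-\nu_q\big)\ge0 .
\]
Finally, the hypothesis of \eqref{eq:cont} and (F4) give $\MA((1-t)U_q+tw_*)\ge\nu_{q'}$. The minimality of $U_{q'}$ proves \eqref{eq:cont}.
\end{proof}

We consider two kinds of designs. Each has a probability density $p\le M$ on $\Omega$ and an error scale $\Theta$.
\begin{itemize}
\item[(A)] \emph{Independent designs.} The $s_i$ are independent, and the average of their laws is $p\,dx$. We set $\Theta=\Lambda$. This includes i.i.d.\ and stratified sampling.
\item[(B)] \emph{Perturbed designs.} We are given arbitrary points $a_i$ with $a_i+hQ\subseteq\Omega$ and $p:=\sum_i\mathbf 1_{a_i+hQ}\le M$ almost everywhere. The $s_i$ are independent and uniform in $a_i+\delta Q$, where $0<\delta\le h$. We set $\Theta=\Lambda^2\log(2h/\delta)$.
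\end{itemize}
Noise enters through an \emph{effective density} $p_\tau\le p$. We set $p_0=p$. For $\tau>0$, we fix a minimizer $p_\tau$ of
\begin{equation}\label{eq:thin}
G(q)+Tn\int_\Omega(p-q)\,dx\qquad\text{over }0\le q\le p .
\end{equation}
A minimizer exists because $G$ is weak-$*$ lower semicontinuous. The \emph{indicator} and its variational functional are
\[
U=U_{p_\tau},\qquad J(w)=\int[w]\,d\nu_p-\cE(w).
\]

\begin{theorem}\label{thm:main}
Consider a design of type (A) or (B), any $\rho>0$ and any $\tau\in[0,1]$. There are constants $c,C$, depending only on $d$ and $M$, such that the following holds whenever $\eps:=\Theta/B\le c$. The determinant satisfies
\begin{equation}\label{eq:maindet}
\E\Big|\log\det K_\tau-\cE(U)+\sum_{i=1}^n[U(s_i)]\Big|\le Cn\Theta,\qquad
\big|\E\log\det K_\tau+J(U)\big|\le Cn\Theta .
\end{equation}
The posterior variance satisfies
\begin{equation}\label{eq:mainvar}
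\E\int_\Omega|\log\Var+U|\,p_\tau\,dx\le CB\,\eps^{1/2},\qquad
\E\int_\Omega|\log\Var+U|\,dx\le CB\,\eps^{1/(d+2)} .
\end{equation}
\end{theorem}

Theorems \ref{thm:small} and \ref{thm:large} below show that $B$ is the actual size of $U$ when $\tau=0$, so the powers of $\eps$ are relative errors. For type (A),
\begin{equation}\label{eq:eps}
\eps\le C\,(h^2/\rho^2+h)\log n .
\end{equation}
Thus, for large $n$, every bandwidth $\rho\ge Ch\sqrt{\log n}$ is covered. For type (B) and fixed $\rho$, the perturbation may be as small as $\exp(-n^a)$ with any $a<1/d$.

The proof occupies the next three subsections.

\subsection{Stability of the Variational Problem}

\begin{lemma}\label{lem:stab}
Let $w\in\cW_c$ and $\Delta=J(U)-J(w)$. Then $\Delta\ge0$, and for $0<t\le1$,
\begin{equation}\label{eq:stab}
\int_\Omega|w-U|\,p_\tau\,dx\le CtB+\frac{2\Delta}{nt},\qquad
\int_\Omega|w-U|\,dx\le CtB+\frac{2\Delta}{nt^{d+1}} .
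\end{equation}
Moreover, for every $w_0\in\cW$ with $w_0\le B_*$,
\begin{equation}\label{eq:stabC}
\int(U-w-3tB_*)_+\MA(w_0)\le\Delta/t^{d+1}.
\end{equation}
If $\tau>0$, the minimum in \eqref{eq:thin} equals $J(U)$.
\end{lemma}

\begin{proof}
Write $q=p_\tau$. We first show that
\begin{equation}\label{eq:reduce}
0\le J_q(U)-J_q(w)\le\Delta .
\end{equation}
This is clear for $\tau=0$. For $\tau>0$, put $q_1=p\mathbf 1_{\{U<T\}}$ and $q_s=q+s(q_1-q)$. Since $G(q_s)-G(q)\le n\int U_{q_s}(q_s-q)\,dx$, the minimality of $q$ gives $\int(U_{q_s}-T)(q_1-q)\,dx\ge0$. By \eqref{eq:cont}, $U_{q_s}\to U$ uniformly as $s\to0$. Hence
\[
\int([U]-T)\,p\,dx\ge\int(U-T)\,q\,dx .
\]
The opposite inequality holds for every function in place of $U$, because $0\le q\le p$. This proves \eqref{eq:reduce} and the last assertion of the lemma.

For any $0\le q'\le2^dM$, we have $J_{q'}(w)\le J_{q'}(U_{q'})$ and $J_q(U_{q'})\le J_q(U)$. Together with \eqref{eq:reduce}, these give
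\begin{equation}\label{eq:perturb}
n\int(w-U_{q'})(q'-q)\,dx\le\Delta .
\end{equation}
Let $E=\Omega\cap\{w>U\}$, and take $q'=(1+t\mathbf 1_E)q$ or $q'=q+t^d\mathbf 1_E$. In both cases $U_{q'}\le U+tB_*$ by \eqref{eq:cont}, so
\begin{equation}\label{eq:plus}
\int_\Omega(w-U)_+\,q\,dx\le tB_*+\frac\Delta{nt},\qquad
\int_\Omega(w-U)_+\,dx\le tB_*+\frac\Delta{nt^d}.
\end{equation}
Next let $E=\Omega\cap\{U-w>tB_*\}$ and $q'=(1-t\mathbf 1_E)q$. Now \eqref{eq:cont} gives $U\le U_{q'}+tB_*$, and \eqref{eq:perturb} yields
\begin{equation}\label{eq:minus}
\int(U-w-tB_*)_+\,d\nu_q\le\Delta/t .
\end{equation}
This proves the first estimate in \eqref{eq:stab}.

Put $v=(1-t)\min(w,U)+tw_0+2tB_*$. Then $v\in\cW$, $\MA(v)\ge t^d\MA(w_0)$, and
\[
\min(w,U)+tB_*\le v\le w+3tB_* .
\]
For $s\ge0$, the set $\{U>v+s\}$ lies in the bounded set $\{U>0\}$, where $\MA(U)=\nu_q$. By (F2), its $\MA(v)$-measure is at most its $\nu_q$-measure. Integrating over $s$ gives
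\[
t^d\int(U-v)_+\MA(w_0)\le\int(U-v)_+\,d\nu_q\le\int(U-w-tB_*)_+\,d\nu_q .
\]
With \eqref{eq:minus}, this proves \eqref{eq:stabC}. Taking $w_0=w_*$ and adding \eqref{eq:plus} proves the second estimate in \eqref{eq:stab}.
\end{proof}

\subsection{Two Determinant Inequalities}

The results of this subsection hold for every set $S\subseteq\Omega$ of $n$ distinct points. For bounded $g\ge0$ with compact support, let
\[
\cT_g=(k/\pi)^d\int g(z)\,e_z\otimes e_z\,d\lambda .
\]
This is a positive operator with trace $(k/\pi)^d\int g\,d\lambda$. The next lemma is the flat limit of Berman's inequality.

\begin{lemma}\label{lem:berman}
For $w\in\cW_c$, we have $\log\det(1+\cT_{e^w-1})\le\cE(w)$.
\end{lemma}

\begin{proof}
Let $\phi_N=N\log(1+k|z|^2/N)$ and $N_0=\binom{N-1}d$. Let $F_1,\dots,F_{N_0}$ be an orthonormal basis, in $L^2(e^{-\phi_N}d\lambda)$, of the polynomials of degree at most $N-d-1$. Suppose that $u$ is smooth with compact support and that $\phi_N-u$ is strictly psh. Then \cite[Corollary 2]{Berman}, applied to $\mathcal O(N)\to\mathbb P^d$, states that
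\[
\log\det\Big(\int F_i\bar F_je^{u-\phi_N}d\lambda\Big)_{i,j}\le\frac{N_0}{(d+1)N^d}\sum_{j=0}^d\int u\,\big(dd^c(\phi_N-u)\big)^j\wedge(dd^c\phi_N)^{d-j}.
\]
For smooth $w\in\cW_c$ and $0<\eta<1$, this applies to $u=(1-\eta)w$ when $N$ is large. The right side tends to $\cE(u)$. The determinant on the left has the Fredholm expansion
\[
\sum_{l\ge0}\frac1{l!}\int\det\big(P_N(z_i,z_j)\big)_{i,j\le l}\,\prod_{i=1}^l\big(e^{u(z_i)}-1\big)e^{-\phi_N(z_i)}\,d\lambda(z_i),
\]
whose integrands are nonnegative. The reproducing kernel $P_N(z,\zeta)$ is a constant multiple of $(1+kz\cdot\bar\zeta/N)^{N-d-1}$, and it tends to $(k/\pi)^de^{kz\cdot\bar\zeta}$. Fatou's lemma gives the claim for $u$. We then let $\eta\to0$, and we treat general $w$ by mollification. In both steps $\cE$ converges \cite{BT82}, and Fatou's lemma applies to the Fredholm expansion.
\end{proof}

Write $w^{(r)}(x)=\inf_{x+r\D}w$.

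\begin{proposition}\label{prop:upper}
Let $\rho\ge h$ and $r=h/n$. For every $w\in\cW_c$,
\[
\log\det K_\tau\le\cE(w)-\sum_i[w^{(r)}(s_i)]+C_0n\Lambda ,
\]
where $C_0$ depends only on $d$.
\end{proposition}

\begin{proof}
The function $|\langle F,e_z\rangle|^2e^{k|z-s|^2}$ is psh in $z$, and $kr^2\le1$. The sub-mean value inequality therefore gives $e_s\otimes e_s\preceq e^d(kr^2)^{-d}\cT_{\mathbf 1_{s+r\D}}$. Put
\[
\Sigma_{ii}=\tau^2+ne^d(kr^2)^{-d}e^{-w^{(r)}(s_i)},\qquad E=\bigcup_i(s_i+r\D).
\]
Then $X_\Sigma\preceq\cT_{e^w\mathbf 1_E}\preceq\cT_{e^w-1}+\cT_{\mathbf 1_E}$, and $\tr\cT_{\mathbf 1_E}\le n$. For positive trace class operators, $\det(1+X+Y)\le\det(1+X)e^{\tr Y}$. Lemma \ref{lem:berman} thus gives $\log\det(1+X_\Sigma)\le\cE(w)+n$. Since $K_\tau\preceq K_{SS}+\Sigma$ and $\log\Sigma_{ii}\le-[w^{(r)}(s_i)]+C\Lambda$, the claim follows from \eqref{eq:syl}.
\end{proof}

The reverse inequality holds for a function that is close to $-\log\Var$. This is the main step.

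\begin{proposition}\label{prop:lower}
There is $w_S\in\cW_c$, depending measurably on $S$, such that
\begin{gather}
\log\det K_\tau\ge\cE(w_S)-\sum_i\big[-\log\Var_i(s_i)\big]-2n,\label{eq:lower}\\
|\log\Var(x)+w_S(x)|\le C\Lambda+4\log\sum_i|x-s_i|^{-1/2}\qquad(x\in\Omega\setminus S).\label{eq:close}
\end{gather}
\end{proposition}

\begin{proof}
Let $D$ be the diagonal matrix of leave-one-out variances,
\[
D_{ii}=1/(K_\tau^{-1})_{ii}=\tau^2+\Var_i(s_i),
\]
and let $\Sigma=\tau^2I+D$. The eigenvalues of $K_\tau^{-1}D$ are positive and sum to $n$. The arithmetic--geometric mean inequality gives $\det(K_\tau+D)\le2^n\det K_\tau$. Let $Y=\log(1+X_\Sigma)$. By \eqref{eq:syl},
\begin{equation}\label{eq:trY}
\tr Y\le\log\det K_\tau+n\log2+\sum_i\big[-\log\Var_i(s_i)\big].
\end{equation}

For $t\ge0$, put $v_t(z)=-\log\langle e^{-tY}e_z,e_z\rangle$. The range of $Y$ is spanned by the $e_{s_i}$, so $v_t$ is a smooth family of nonnegative Schwartz functions. We show that $\cE(v_1)\le\tr Y$, following the argument of \cite{Donaldson} for projective manifolds. Let $(F_j)$ be an orthonormal eigenbasis of $Y$ with eigenvalues $y_j$. The function
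\[
\Phi(z,\xi)=k|z|^2-v_{\operatorname{Re}\xi}(z)=\log\sum_j|e^{-\xi y_j/2}F_j(z)|^2
\]
is psh in all $d+1$ variables. Let $\mathcal H$ be its complex Hessian in these variables. Integration by parts gives
\[
\frac d{dt}\cE(v_t)=\int\dot v_t\,\MA(v_t),\qquad
\frac{d^2}{dt^2}\cE(v_t)=-\frac4{\pi^d}\int\det\mathcal H(z,t)\,d\lambda\le0 .
\]
At $t=0$, the energy is zero and its derivative is $(k/\pi)^d\int\langle Ye_z,e_z\rangle\,d\lambda=\tr Y$. Hence $\cE(v_1)\le\tr Y$.

We now compare $v_1$ with the posterior. For $\Sigma=\tau^2I$, the minimizer in \eqref{eq:wood} is $c=K_\tau^{-1}K_{Sx}$. Constraining its $i$th coordinate to vanish raises the minimum by $c_i^2/(K_\tau^{-1})_{ii}$. Thus $\Var_i(x)-\Var(x)=D_{ii}c_i^2$. Using the same $c$ in \eqref{eq:wood} with $\Sigma=\tau^2I+D$ gives
\begin{equation}\label{eq:sandwich}
\Var(x)\le e^{-v_1(x)}\le\Var(x)+\sum_iD_{ii}c_i^2\le\sum_i\Var_i(x).
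\end{equation}
By Lemma \ref{lem:delete} and $\sum_ib_i^4\le(\sum_ib_i)^4$ for $b_i\ge0$, the function $v_1$ satisfies \eqref{eq:close}.

It remains to cut off $v_1$. Fix a smooth compactly supported $\chi\ge0$ that equals $1$ near the origin. For each $j$, the function $(1-1/j)\chi(z/l)v_1(z)$ belongs to $\cW_c$ for all large $l$. These functions approximate $v_1$ in the Schwartz topology. Enumerate the pairs $(j,l)$, and let $w_S$ be the first of these functions that lies in $\cW_c$ and satisfies $|w_S-v_1|\le1$ and $\cE(w_S)\le\cE(v_1)+1$. Then \eqref{eq:lower} follows from \eqref{eq:trY}.
\end{proof}

\subsection{Proof of the Main Theorem}

Let $\mu_i$ be the law of $s_i$, and let $\nu^*=\sum_i\mu_i$. For type (A), $\nu^*=\nu_p$. The assumption $\eps\le c$ implies $1\le B\le\rho^2/h^2$, so $\rho\ge h$.

\begin{lemma}\label{lem:design}
Assume $\eps\le c$, and let $r=h/n$. For $w\in\cW$, the two differences
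\[
\int[w]\,d\nu^*-\int[w]\,d\nu_p,\qquad\int[w]\,d\nu_p-\int[w^{(r)}]\,d\nu^*
\]
are at most $Cn\eps\,(B+\int_\Omega w\,dx)$.
\end{lemma}

\begin{proof}
Choose $\ell\le1$ within a factor $2$ of $\min(1,\rho^2/h)$, with $1/\ell$ an integer. Then $k\ell^2\le CB$ and $h/\ell\le C\Lambda/B$. In particular, $5h\le\ell$ if $c$ is small. Tile $\Omega$ by cubes $a+\ell Q$. On each cube, apply Lemma \ref{lem:cube}, rescaled, to $k|z-a|^2-w-16dk\ell^2$. Summing over the cubes gives, for $\sigma\in\{r,5h\}$,
\begin{equation}\label{eq:modulus}
\int_\Omega(w-w^{(\sigma)})\,dx\le C\,\frac\sigma h\,\frac{\Lambda\log n}B\Big(B+\int_\Omega w\,dx\Big).
\end{equation}
The case $\sigma=r$ proves the lemma for type (A).

For type (B), fix $i$. Put $\phi=k|z-a_i|^2-w$ and $f(\sigma)=\sup_{a_i+\sigma\D}\phi$, and let $N=f(4h)-f(h)$. Since $f$ is convex in $\log\sigma$,
\[
f(4\delta)-f(\delta)\le N,\qquad f(h)-f(\delta)\le N\log_4(h/\delta).
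\]
Apply the first estimate of Lemma \ref{lem:cube} to $\phi-f(4\delta)$ at scale $\delta$. It gives $\E\phi(s_i)\ge f(h)-CN\log(2h/\delta)$. For $x\in a_i+hQ$, we have $f(h)\ge-w(x)$ and $f(4h)\le16d-w^{(5h)}(x)$, because $kh^2\le1$. Therefore
\[
\E w(s_i)\le w(x)+C\log(2h/\delta)\big(1+w(x)-w^{(5h)}(x)\big),\qquad w^{(r)}(s_i)\ge w^{(5h)}(x).
\]
The map $a\mapsto[a]$ is concave, nondecreasing and $1$-Lipschitz. Apply it to both inequalities, average over $x\in a_i+hQ$, and sum over $i$. The case $\sigma=5h$ of \eqref{eq:modulus} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $r=h/n$, and put
\[
Z=\cE(U)-\sum_i[U^{(r)}(s_i)]+C_0n\Lambda-\log\det K_\tau,\qquad \Delta=J(U)-J(w_S).
\]
Both are nonnegative, by Proposition \ref{prop:upper} and Lemma \ref{lem:stab}. Repeated use of Lemma \ref{lem:delete} shows that $\log\Var_i(s_i)$ is integrable. Since $\det K_\tau\le2^n$ and $\cE(w_S)\ge0$, it follows from \eqref{eq:lower} that $\cE(w_S)$, $Z$ and $\Delta$ are integrable.

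By Jensen's inequality, the mean of the right side of \eqref{eq:close} under a probability density on $\Omega$ bounded by $M'$ is at most $C(\Lambda+\log M')$. The density of $\nu^*/n$ is at most $M$ for type (A) and at most $M(h/\delta)^d$ for type (B). Hence, for every $S$,
\begin{equation}\label{eq:closeL1}
\int_\Omega|\log\Var+w_S|\,dx+\frac1n\int|\log\Var+w_S|\,d\nu^*\le C\Theta .
\end{equation}
The point $s_i$ is independent of the function $\Var_i$, and $\Var_i\ge\Var$. Therefore
\[
\E\sum_i\big[-\log\Var_i(s_i)\big]=\sum_i\E\int[-\log\Var_i]\,d\mu_i
\le\E\int[-\log\Var]\,d\nu^*\le\E\int[w_S]\,d\nu^*+Cn\Theta .
\]
Insert this into \eqref{eq:lower}, and apply Lemma \ref{lem:design} to $U$ and to $w_S$. Since $U\le CB$ and $\eps B=\Theta$, we obtain
\[
\E Z+\E\Delta\le Cn\Theta+Cn\eps\,\E\int_\Omega w_S\,dx .
\]
Lemma \ref{lem:stab} with $t=1$ gives $\int_\Omega w_S\,dx\le CB+2\Delta/n$. If $c$ is small, the resulting multiple of $\E\Delta$ can be absorbed on the left. Thus
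\begin{equation}\label{eq:deficit}
\E Z+\E\Delta\le Cn\Theta .
\end{equation}
Lemma \ref{lem:design} also shows that $\int[U]\,d\nu^*$, $\int[U^{(r)}]\,d\nu^*$ and $\int[U]\,d\nu_p$ differ by at most $Cn\Theta$. Since $U^{(r)}\le U$, the bound on $\E Z$ gives \eqref{eq:maindet}. To obtain \eqref{eq:mainvar}, apply \eqref{eq:stab} to $w_S$ with $t=\eps^{1/2}$ and $t=\eps^{1/(d+2)}$, respectively, and use \eqref{eq:closeL1} and \eqref{eq:deficit}.
\end{proof}

\subsection{Small Bandwidth Case}

In this subsection and the next, $\tau=0$, the density $p$ is fixed, and $n\to\infty$ with $\rho$ depending on $n$. Convergence \emph{in mean} refers to the norm $\E\int_\Omega|\cdot|\,dx$.

\begin{theorem}\label{thm:small}
Suppose that $p$ is continuous almost everywhere, $\eps\to0$ and $\rho\ll\sqrt h$. Then
\[
-\frac{h^2}{\rho^2}\log\Var(x)\longrightarrow2\pi^2\Big(\frac{p(x)}{\alpha_d}\Big)^{2/d}\quad\text{in mean.}
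\]
\end{theorem}

\begin{proof}
Let $x_0$ be an interior point of $\Omega$ at which $p$ is continuous. Put $\ell=\rho^2/h$ and $\tilde U(\zeta)=(h/\rho)^2U(x_0+\ell\zeta)$. Then $\tilde U$ solves the problem of Proposition \ref{prop:U} with $k=1$ and the measure $\tilde\nu=p(x_0+\ell\xi)\,d\xi$. Also $\tilde U\le C$ and $\ell\to0$. Let $W_b$ be given by \eqref{eq:tube} with $k=1$. For $0<\eta<1$, the functions
\[
w^+=(1-\eta)W_b+\eta|\zeta|^2,\qquad w^-=(1+\eta)W_b-\eta|\zeta|^2
\]
are admissible, with $\MA(w^\pm)=(1\mp\eta)^d\MA(W_b)$.

Suppose that $(1-\eta)^d\alpha_d(b/\pi)^d>p(x_0)$. Outside a fixed ball, $w^+>\tilde U$. On any fixed ball, \eqref{eq:tubeMA} gives $\MA(w^+)\ge\tilde\nu$ for small $\ell$. By (F1) and minimality, $\tilde U\le\min(\tilde U,w^+)$. Hence $\tilde U(0)\le2b^2$.

Suppose instead that $(1+\eta)^d\alpha_d(b/\pi)^d<p(x_0)$. The bounded open set $\{w^->0\}$ lies in $\{|\operatorname{Im}\zeta|<b\}$. On it, $\MA(w^-)\le\tilde\nu\le\MA(\tilde U)$ for small $\ell$. By (F2), $\tilde U(0)\ge w^-(0)\ge2b^2$.

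Thus $\tilde U(0)\to2\pi^2(p(x_0)/\alpha_d)^{2/d}$. Bounded convergence and \eqref{eq:mainvar} complete the proof.
\end{proof}

\begin{center}
\emph{Below $\rho=\sqrt h$, the exponent of the variance at $x$ depends only on the density at $x$.}
\end{center}

\subsection{Large Bandwidth Case}

There is a continuous psh function $\psi$ on $\C^d$ such that
\begin{equation}\label{eq:CY}
(dd^c\psi)^d=p\,dx,\qquad \psi(z)=\log(1+|z|^2)+O(1).
\end{equation}
This is Vu's theorem \cite{Vu} for the totally real submanifold $\mathbb{RP}^d\subset\mathbb{CP}^d$. Any two psh solutions of \eqref{eq:CY} differ by a constant \cite{BT89}. Put
\[
m=(d!\,n)^{1/d},\qquad L=\log(m\rho^2).
\]

\begin{theorem}\label{thm:large}
There is a solution $\psi_p$ of \eqref{eq:CY}, depending only on $p$, with the following property. Suppose that $\sqrt h\ll\rho\le n^{O(1)}$. For type (B), suppose also that $\delta\ge\exp(-n^a)$ with a fixed $a<1/d$. Then
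\[
\mathcal R_n(x):=\frac1m\log\Var(x)+\log(m\rho^2)-\psi_p(x)
\]
tends to zero in mean, and $\E\sup_\Omega(\mathcal R_n)_+\to0$. In particular, in probability,
\begin{equation}\label{eq:max}
\log\max_\Omega\Var=-m\log(m\rho^2)+m\max_\Omega\psi_p+o(m).
\end{equation}
For $d=1$, we have $\psi_p(x)=1+2\int\log|x-s|\,p(s)\,ds$.
\end{theorem}

\begin{proof}
Constants in this proof may depend on $p$. Put $\Psi_L=(k|z|^2-U)/m+L$. This is the largest locally bounded psh function with
\[
\Psi_L\le L+e^{-L}|z|^2,\qquad(dd^c\Psi_L)^d\ge p\,dx .
\]
It therefore depends only on $L$ and $p$. Our assumptions give $L\to\infty$.

\emph{The shape of the limit.} Fix a solution $\psi$ of \eqref{eq:CY}, and let $L\ge0$. Then $\psi-C\le L+e^{-L}|z|^2$, so $\Psi_L\ge\psi-C$. On the sphere $|z|^2=e^L$, we have $\Psi_L\le L+1\le\psi+C$. By the comparison principle, $\Psi_L\le\psi+C$ inside it. Hence $\Psi_L$ is precompact in $L^1_{\rm loc}(\C^d)$ as $L\to\infty$.

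A cluster point $\psi'$ is a decreasing limit of regularized suprema of the $\Psi_L$. By (F1), $(dd^c\psi')^d\ge p\,dx$. Since $|\psi'-\psi|\le C$, both measures have mass one. They are therefore equal, and $\psi'-\psi$ is constant.

Along the corresponding sequence, $\Psi_L\to\psi'$ also in $L^1(\Omega)$. Indeed, Hartogs' lemma gives $\sup_\Omega(\Psi_L-\psi')_+\to0$. In the other direction, $\liminf_L\sup_{x+r\D}\Psi_L\ge\psi'(x)$ for each $r>0$, while Lemma \ref{lem:cube} bounds $\int_\Omega(\sup_{x+r\D}\Psi_L-\Psi_L(x))\,dx$ by $Cr\log(2/r)$.

\emph{The additive constant.} It suffices to show that $\int\Psi_L\,p\,dx$ converges. Regard $G=G(p)$ as a function of real $n,k>0$. The substitution $w\mapsto aw$ gives $G(a^dn,ak)=a^{d+1}G(n,k)$. Hence there is a function $g$ with
\[
G(n,k)-nk\int|x|^2p\,dx=nm\,g(L).
\]
Apply \eqref{eq:maindet} to i.i.d.\ points, with $L$ fixed and $k=me^{-L}$. It gives
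\[
-g(L)=\lim_{n\to\infty}\frac1{nm}\E\log\det\big(e^{ks_i\cdot s_j}\big)_{i,j}.
\]
By the Cauchy--Binet formula, this determinant is a power series in $k$ with nonnegative coefficients. Its logarithm is thus convex in $\log k$, and $g$ is concave. On the other hand, $G$ is convex in $n$, with subgradient $\int Up\,dx$. Comparing one-sided derivatives shows that $g$ is differentiable and that
\[
(d+1)g+g'=dL-d\int\Psi_L\,p\,dx .
\]
For $g_0(L)=g(L)-dL/(d+1)$, this reads
\[
(d+1)g_0+g_0'=-d\int\Psi_L\,p\,dx-\frac d{d+1}.
\]
The right side is bounded for large $L$, so $g_0$ is bounded there too. A bounded concave function on a half-line converges, and its derivative tends to zero. Hence the right side converges, and $\Psi_L$ has a limit $\psi_p$.

For $d=1$, choose $\psi(z)=2\int\log|z-s|\,p\,ds=\log|z|^2+o(1)$. The two comparisons at the start of the proof then give $\Psi_L=\psi+1+o(1)$ on compact sets.

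\emph{The variance.} Our assumptions imply $k=o(m)$ and $B\eps^{1/(d+2)}=o(m)$. Convergence in mean now follows from \eqref{eq:mainvar}.

For the uniform bound, put $\phi=(k|z|^2-w_S)/m+L$, which is psh. By \eqref{eq:sandwich}, $\mathcal R_n\le\phi-\psi_p+1/m$ on $\Omega$. For large $n$, the function $w_3$ from Proposition \ref{prop:U} satisfies $w_3\le B_*$, and $\MA(w_3)\ge cn\,d\lambda$ on $\Omega+\D$. Use \eqref{eq:stabC} with $w_0=w_3$ and $t=\eps^{1/(d+2)}$, together with \eqref{eq:deficit}. This gives
\[
\E\int_{\Omega+\D}(\phi-\psi_p)_+\,d\lambda\to0 .
\]
The sub-mean value inequality on small polydiscs and the continuity of $\psi_p$ yield $\E\sup_\Omega(\phi-\psi_p)_+\to0$. This gives the upper bound in \eqref{eq:max}. The lower bound follows from convergence in mean.
\end{proof}

\begin{center}
\emph{Above $\rho=\sqrt h$, the bandwidth sets the level of the variance, and the whole design sets its shape.}
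\end{center}

\paragraph{The boundary effect.}
The function $\psi_p$ is never constant on $\Omega$. Otherwise the domination principle \cite{GZ}, applied in both directions, would show that $\psi_p-V$ is constant. Then $p=p_{\rm Ch}$ by \eqref{eq:cheb}, but $p_{\rm Ch}$ is unbounded. Thus the typical size of the variance changes across $\Omega$ by a factor that is exponential in $m$, even for uniform sampling.

The comparison principle on $\mathbb P^d$, applied to $\psi_p$ and $V+s$, locates the large values:
\[
\int_{\Omega\cap\{\psi_p>s\}}p\,dx\le\int_{\Omega\cap\{\psi_p>s\}}p_{\rm Ch}\,dx\qquad(s\in\R).
\]
Every superlevel set is therefore sampled no more densely, on average, than by the Chebyshev density. For $p=1$, letting $s\uparrow\max_\Omega\psi_p$ shows that $\psi_p$ has a maximum point with $p_{\rm Ch}\ge1$. Such a point lies within distance $0.12$ of $\partial\Omega$. This accounts, for large designs, for the boundary effect observed in \cite{CCX}.

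\paragraph{Summary.}
For independent designs and $\tau=0$, the results are as follows.
\begin{center}
\begin{tabular}{c|c|c}
\hline
Bandwidth & $-\log\Var(x)$ & Theory\\
\hline
$h\sqrt{\log n}\ll\rho\ll\sqrt h$ & $2\pi^2\rho^2\,(np(x)/\alpha_d)^{2/d}$ & Theorem \ref{thm:small}\\
$\rho\asymp\sqrt h$ & $U(x)$, from the full obstacle problem & Theorem \ref{thm:main}\\
$\sqrt h\ll\rho\le n^{O(1)}$ & $m\log(m\rho^2)-m\psi_p(x)$ & Theorem \ref{thm:large}\\
\hline
\end{tabular}
\end{center}

\section{Applications}\label{sec:app}

\subsection{The posterior covariance and its matrices}

Since $|R(x,y)|^2\le\Var(x)\Var(y)$, Theorem \ref{thm:main} gives
\[
\E\iint_{\Omega^2}\Big(\log|R(x,y)|+\frac{U(x)+U(y)}2\Big)_+dx\,dy\le CB\eps^{1/(d+2)} .
\]
For whole blocks of the posterior covariance matrix, the description is two-sided. These blocks are the Schur complements that arise in Nystr\"om-based preconditioning \cite{CCX}.

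\begin{corollary}\label{cor:blocks}
Let $\tau=0$, let $S$ be of type (A), and let $\eps$ be sufficiently small. Let $X$ and $Y$ each consist of at most $n$ further independent points, whose laws sum to $\nu_q$ and $\nu_{q'}$ with $q,q'\le M$. Then
\[
\E\log\det R(X,X)=G(p)-G(p+q)+O(n\Lambda).
\]
The posterior mutual information between the values at $X$ and the values at $Y$ has expectation
\[
\tfrac12\big(G(p+q+q')-G(p+q)-G(p+q')+G(p)\big)+O(n\Lambda).
\]
\end{corollary}

\begin{proof}
We have $\det R(X,X)=\det K_{S\cup X,S\cup X}/\det K_{SS}$. The mutual information is
\[
\frac12\log\frac{\det R(X,X)\det R(Y,Y)}{\det R(X\cup Y,X\cup Y)} .
\]
Apply \eqref{eq:maindet} to $S$, $S\cup X$, $S\cup Y$ and $S\cup X\cup Y$. These designs are of type (A), with density bound $3M$ and comparable values of $B$ and $\Lambda$.
\end{proof}

\subsection{Numerical rank}

Because Theorem \ref{thm:main} is uniform in the noise level, it also describes the spectrum of $K_{SS}$ on the logarithmic scale. Let $\operatorname{rk}(T)$ be the number of eigenvalues that are at least $e^{-T}$. Let $N(T)=n\int p_\tau\,dx$, where $\tau^2=e^{-T}$.

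\begin{corollary}
Under the assumptions of Theorem \ref{thm:main}, for $0<s\le T<\infty$,
\[
N(T-s)-Cn\Theta/s\le\E\operatorname{rk}(T)\le N(T+s)+Cn\Theta/s .
\]
\end{corollary}

\begin{proof}
Let $\lambda_j$ be the eigenvalues of $K_{SS}$. The function $\sum_j\min(-\log\lambda_j,T)$ is concave in $T$, with supergradient $n-\operatorname{rk}(T)$. It differs from $-\log\det K_\tau$ by at most $n\log2$. The minimum in \eqref{eq:thin} is also concave in $T$, with supergradient $n-N(T)$. By Lemma \ref{lem:stab} and \eqref{eq:maindet}, it differs from the expectation of the first function by at most $Cn\Theta$. Comparing difference quotients on $[T-s,T]$ and on $[T,T+s]$ proves the claim.
\end{proof}

\subsection{Local approximations}

The prior covariance is negligible beyond a few bandwidths. This suggests computing the variance from the observations at distance $O(\rho)$. The next result shows that the correct distance is $\rho^2/h$.

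\begin{corollary}
Let $\tau=0$, let $1/h$ be an integer, and draw one uniform point from each cell of the grid of mesh $h$. Suppose that $h\sqrt{\log n}\ll\rho\ll\sqrt h$. Tile $\Omega$ by cubes of side $H\ge\rho$ that are unions of cells. Let $\Var^H(x)$ be computed from the observations in the cube containing $x$. Then, in mean,
\[
-\frac{h^2}{\rho^2}\log\Var^H\longrightarrow
\begin{cases}
2\pi^2\alpha_d^{-2/d}&\text{if }H\gg\rho^2/h,\\
0&\text{if }H\ll\rho^2/h.
\end{cases}
\]
\end{corollary}

\begin{proof}
Rescale a cube to $\Omega$. This gives a design of type (A) with $p=1$, spacing $h'=h/H\to0$ and bandwidth $\rho'=\rho/H$. By \eqref{eq:eps}, its value of $\eps$ tends to zero. Put $\theta=\rho'^2/h'=\rho^2/(hH)$. If $\theta\to0$, apply Theorem \ref{thm:small}. If $\theta\to\infty$, the rescaled value of $B$ is $(\rho/h)^2\theta^{-1}\log(1+\theta)\ll(\rho/h)^2$. The claim then follows from \eqref{eq:mainvar} and $U\le CB$.
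\end{proof}

The first limit agrees with that of the full posterior. The threshold for the number of points in a block is therefore $(\rho/h)^{2d}$. This is of the order of the square of the number of observations within one bandwidth.

\subsection{Tensor grids and generic designs}

Fix $\rho$ and let $\tau=0$. Formula \eqref{eq:max} proves the factorial decay conjectured in \cite{KO} for the designs of Theorem \ref{thm:large}, and it gives the exact rate. For $d\ge2$, this rate differs from that of a tensor grid.

Indeed, on the midpoint grid of mesh $h$, we have $1-\Var(x)=\prod_j(1-v(x_j))$, where $v$ is the variance of the one-dimensional grid. Hence $\max v\le\max\Var\le d\max v$. The one-dimensional bounds of \cite{KS} give
\[
\log\max_\Omega\Var\sim-h^{-1}\log h^{-1}.
\]
Now perturb each grid point as in (B), with $\delta=\exp(-n^a)$ and $0<a<1/d$. By \eqref{eq:max}, in probability,
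\[
\log\max_\Omega\Var\sim-(d!)^{1/d}\,h^{-1}\log h^{-1}.
\]
For $d\ge2$, the density alone therefore cannot determine the rate for all deterministic designs, and a genericity assumption such as (A) or (B) is necessary.

\section{Conclusion}\label{sec:conc}

We have shown that one obstacle problem determines the posterior variance, the log-determinant and the numerical rank for the Gaussian covariance, with errors that are uniform in the bandwidth. Its natural length scale is $\rho^2/h$. This scale separates the small and large bandwidth cases, and it sets the size of the blocks that a local approximation needs.

The results have three limits. They do not cover $\rho=O(h\sqrt{\log n})$. With noise, they are informative only when $\log\tau^{-2}$ exceeds the error terms, which requires very small noise. For individual off-diagonal entries of the posterior covariance, we prove only an upper bound. Corollary \ref{cor:blocks} suggests that squared posterior correlations are governed by the second derivative of $G$, and a pointwise version of this statement remains open.

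\end{document}
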